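\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\mc{\mathcal}
\def\mb{\mathbb}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf A short proof of the uniform consistency of interval censored recursive forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the quasi-honest interval censored recursive forest (ICRF) of Cho, Jewell and Kosorok is uniformly consistent. It rests on a deterministic fact: the nonparametric maximum likelihood estimator is close to the true curve whenever the empirical law of the observed intervals is close to their true law on rectangles. The only result quoted is the Vapnik--Chervonenkis inequality for boxes. The original statement does not spell out the independence of the monitoring times, the handling of visits after the study ends, or the number of trees. We adopt a convention for each and show that the statement is false if any one of them is dropped.
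\end{abstract}

\section{Introduction}

A failure time is interval censored when all that is recorded is the pair of visits between which it fell. Without covariates, the usual estimator of its distribution is the nonparametric maximum likelihood estimator (NPMLE) of \citet{turnbull}. \citet{gw} derived its consistency from the first-order condition for a maximum and Helly's selection theorem, a method that goes back to \citet{jewell}. \citet{geer} and \citet{vw} used uniform laws of large numbers for bounded transforms of the likelihood ratio.

Random forests bring in covariates by fitting such an estimator within each terminal node of many trees. \citet{meinshausen} and \citet{wa} showed that random, balanced splitting shrinks the node containing a given point. \citet{ww} and \citet{bps} handled data-dependent nodes through concentration over all boxes at once. Uniformity in the covariate is more delicate. \citet[Proposition~2.23]{bl} observed that the largest node of a random-split tree need not shrink, while \citet{qyy} obtained uniform consistency for honest forests with infinitely many trees by discretizing the covariate space.

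\citet{icrf} introduced interval censored recursive forests (ICRF). Their main result, Theorem~3, asserts consistency uniformly in both time and covariate. The only proof we know of is in their online supplement, which we were unable to consult for this paper. As we recall it, that proof treats the forest as a Z-estimator solving a self-consistency equation; \citet{she} use Z-estimation in this way for right-censored forests. Such an argument needs uniform convergence of the estimating equation over survival curves and tree kernels. It must also single out the right root, since for interval censored data the equation can have several \citep{wz}.

We avoid both tasks by separating the likelihood from the randomness. A deterministic lemma shows that the NPMLE is stable under small changes in the law of the intervals. Its proof starts from the first-order condition, as in \citet{gw}, and then only rounds two monotone functions and completes a square. What remains is to count observations in boxes and to bound the average diameter of the nodes. No estimating equation, Donsker class or selection theorem appears, and the recursion and the splitting statistics need no analysis.

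Sections~\ref{s:setup} and~\ref{s:method} fix the model and the estimator. The theorem is stated in Section~\ref{s:consistency} and proved in Section~\ref{s:proof}, and Section~\ref{s:discuss} comments on its scope. The counterexamples, which the proof does not use, are in the Supplementary Materials at the end.

\section{Data setup and model}
\label{s:setup}

Each of $n$ independent, identically distributed subjects has a covariate $X\in\mc X$, a failure time $T\in(0,\infty)$ and monitoring times $0<U<V<\infty$. We write $F_x=1-S_0(\cdot|x)$ for the distribution function of $T$ given $X=x$. We put $G(u,v|x)=\Pr(U>u,V>v\mid X=x)$ and let $g(u,v|x)$ be the corresponding density. The study ends at time $\tau$. Two conventions complete the model.
\begin{itemize}
\item[(C1)] Case-II censoring has its usual meaning \citep{hw}: given $X$, the pair $(U,V)$ is independent of $T$.
\item[(C2)] Nothing is observed after the study ends: the visits take place at $\mathring U=U\wedge\tau$ and $\mathring V=V\wedge\tau$.
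\end{itemize}
Convention (C2) is vacuous when all monitoring times lie in the study period. We also allow $\tau=\infty$, reading $[0,\tau]$ as $[0,\infty)$, which covers monitoring that is never cut off.

The observed interval $I=(L,R]$ is whichever of
$$I_1=(0,\mathring U],\qquad I_2=(\mathring U,\mathring V],\qquad I_3=(\mathring V,\infty]$$
contains $T$. Let $P$ be the law of $(X,L,R)$ and $P_x$ the law of $(L,R)$ given $X=x$. A \emph{box} is a product of intervals of any kind, single points included. For laws on $[0,\infty]^2$ we set
$$\|Q-Q'\|=\sup_{\text{boxes }J}|Q(J)-Q'(J)|,$$
and we write $Q\psi=\int\psi\,dQ$. A distribution $F$ on $(0,\infty]$ is identified with its distribution function, so that $F(I)=F(R)-F(L)$. If $Q$ is the empirical law of finitely many intervals, an \emph{NPMLE} of $Q$ is any distribution that maximizes $F\mapsto Q\log F(I)$.

\section{Interval censored recursive forests}
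\label{s:method}

The ICRF runs for a fixed number $K$ of iterations and grows $B$ trees in each. Tree $b$ receives a random subsample of size $s=\lceil0.95n\rceil$, drawn without replacement. It partitions $\mc X$ into boxes by cutting one coordinate at a time. The cuts may depend on all the data, on earlier iterations and on the tree's own independent randomization.

Let $A_b(x)$ be the terminal node of tree $b$ that contains $x$. For a terminal node $A$, let $Q_A$ be the empirical law of $(L,R)$ among the members of that tree's subsample who fall in $A$. Quasi-honest prediction takes any (measurably chosen) NPMLE $\hat F_A$ of $Q_A$, and iteration $k$ returns
$$S^{(k)}(t|x)=1-\frac1B\sum_{b=1}^B\hat F_{A_b(x)}(t).$$
The estimator $\hat S_n$ is one of $S^{(1)},\dots,S^{(K)}$, selected by out-of-bag error or by any other rule. Its kernel-smoothed version is treated in Section~\ref{s:smooth}.

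\citet{icrf} do not say how $B$ depends on $n$. Their conditions on the trees come from \citet{wa}, who define a forest as the limit $B\to\infty$. We need less.
\begin{itemize}
\item[(C3)] The number of trees tends to infinity with $n$, however slowly.
\end{itemize}

\section{Uniform consistency of ICRF}
\label{s:consistency}

The five assumptions are those of \citet{icrf}. In the first, we keep only continuity of $F_x$ from their requirement of absolute continuity. In the fourth, we write out Definitions~3 and~4 of \citet{wa}.

\begin{assumption}[Monitoring times]\label{a:monitor}
For every $x$, the function $F_x$ is continuous, and $g(u,v|x)>0$ whenever $0<F_x(u)<F_x(v)<1$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a:lip}
For all $t,u,v\in[0,\tau]$, the maps $x\mapsto S_0(t|x)$ and $x\mapsto G(u,v|x)$ are Lipschitz for the $\ell_1$ norm, with constants $L_S$ and $L_G$.
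\end{assumption}

\begin{assumption}[Covariate density]\label{a:cov}
$\mc X=[0,1]^p$, and $X$ has a density with values in $[\zeta^{-1},\zeta]$ for some $\zeta\ge1$.
\end{assumption}

\begin{assumption}[Regular, random-split trees]\label{a:split}
There are constants $\alpha>0$ and $0<\pi\le1$ with the following properties. Each child node keeps at least a fraction $\alpha$ of the subsample points of its parent. Each terminal node has between $n_{\min}$ and $2n_{\min}-1$ points. Given the inputs of the tree and the cuts leading to a node, each coordinate has probability at least $\pi/p$ of being the one cut there.
\end{assumption}

\begin{assumption}[Node size]\label{a:size}
$n_{\min}\asymp n^\beta$ for some $\beta\in(1/2,1)$.
\end{assumption}

\begin{theorem}[Uniform consistency]\label{t:uc}
Under Assumptions~\ref{a:monitor}--\ref{a:size}, with conventions (C1)--(C3), the quasi-honest ICRF satisfies
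$$\sup_{t\in[0,\tau],\,x\in\mc X}|\hat S_n(t|x)-S_0(t|x)|\to0$$
in mean, and hence in probability, as $n\to\infty$.
\end{theorem}

This is Theorem~3 of \citet{icrf} with the conventions made explicit. No proof can simply omit one of them, as the next result shows. It is proved in the Supplementary Materials.

\begin{theorem}[The conventions are needed]\label{t:counter}
Uniform consistency can fail under Assumptions~\ref{a:monitor}--\ref{a:size} after any one of the following changes.
\begin{itemize}
\item[A.] The number of trees is held fixed, at any value.
\item[B.] The intervals are formed from $(U,V)$ instead of $(\mathring U,\mathring V)$, while Assumption~\ref{a:lip} is imposed only up to a finite $\tau$.
\item[C.] (C1) is weakened to the non-informative censoring condition of \citet[Section~2]{icrf}: given $X$ and the observed interval $I$, the law of $T$ is $F_X$ conditioned on $I$.
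\end{itemize}
\end{theorem}

\section{Proof of uniform consistency}
\label{s:proof}

\subsection{Overview of the proof}

We show that $\hat F_A$ is close to $F_x$ when $Q_A$ is close to $P_x$, that $Q_A$ is close to $P_x$ when $A$ is a small node containing $x$, and that the nodes containing $x$ are small on average over the trees. The first two steps use the bound
\begin{equation}\label{e:lip}
\|P_x-P_y\|\le\Lambda\|x-y\|_1,\qquad\Lambda=3(2L_S+4L_G).
\end{equation}
To see it, split the event $\{(L,R)\in J\}$ into three parts according to which $I_j$ contains $T$. For fixed $(\mathring U,\mathring V)$, each part is empty or says that $T\in I_j$, and $F_x(I_j)$ is $2L_S$-Lipschitz in $x$. For fixed $T$, each part says that $(\mathring U,\mathring V)$ lies in a box. The probability of that box is $4L_G$-Lipschitz in $x$, because the survival function of $(\mathring U,\mathring V)$ equals $G$ on $[0,\tau)^2$ and vanishes once an argument reaches $\tau$. By (C1) we may change the two laws one after the other, which gives \eqref{e:lip}.

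\subsection{Stability of the NPMLE}

\begin{lemma}\label{l:stable}
For every $\varepsilon>0$ there is a $\delta>0$ such that, for every $x\in\mc X$, every empirical law $Q$ with $\|Q-P_x\|\le\delta$ and every NPMLE $\hat F$ of $Q$,
$$\sup_{t\in[0,\tau]}|\hat F(t)-F_x(t)|\le\varepsilon.$$
\end{lemma}

\begin{proof}
For any distribution $F$, the log-likelihood of $(1-\lambda)\hat F+\lambda F$, $0\le\lambda\le1$, is largest at $\lambda=0$. It is a finite sum, and $\hat F(I)>0$ for each interval in the sample. Differentiating at $0$ gives
\begin{equation}\label{e:first}
Q\big[F(I)/\hat F(I)\big]\le1.
\end{equation}
Fix $x$ for now, take $F=F_x$, and let probabilities and expectations be conditional on $X=x$. For an $\eta\in(0,1)$ to be chosen below, put
$$\psi(I)=\frac{F(I)}{\hat F(I)+\eta}\in[0,1/\eta].$$
Then $Q\psi\le1$. We bound $P_x\psi$ from both sides.

\emph{Upper bound.} Let $N=\lceil4/\eta^3\rceil$. The level sets of the monotone function $\lfloor NF\rfloor+\lfloor N\hat F\rfloor$ cut $[0,\infty]$ into at most $2N+1$ intervals, on each of which $F$ and $\hat F$ vary by at most $1/N$. As $(L,R)$ ranges over a product of two of them, with $L<R$, the value of $\psi$ varies by at most $4/(N\eta^2)\le\eta$. Replacing $\psi$ by its infimum on each product gives
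$$P_x\psi\le\eta+Q\psi+\frac{(2N+1)^2}{\eta}\|Q-P_x\|\le1+2\eta,$$
provided that $\|Q-P_x\|\le\delta_x:=\eta^2/(2N+1)^2$.

\emph{Lower bound.} Put $a_j=F(I_j)$, $c_j=\hat F(I_j)+\eta\le2$ and $\Delta=\hat F(\mathring V)-F(\mathring V)$. Then $\sum_ja_j=1$, $\sum_jc_j=1+3\eta$ and $a_3-c_3=\Delta-\eta$. Given $(U,V)$, the interval $I_j$ is observed with probability $a_j$, so
\begin{align*}
P_x\psi=\mb E\sum_{j=1}^3\frac{a_j^2}{c_j}
&=\mb E\sum_{j=1}^3\Big\{2a_j-c_j+\frac{(a_j-c_j)^2}{c_j}\Big\}\\
&\ge1-3\eta+\tfrac12\mb E(\Delta-\eta)^2\ \ge\ 1-4\eta+\tfrac12\mb E\Delta^2.
\end{align*}
Together the two bounds give $\mb E\Delta^2\le12\eta$.

\emph{Uniformity in $t$.} Take an integer $q\ge4/\varepsilon$. By Assumption~\ref{a:monitor},
$$\kappa=\min_{0\le i<q}\Pr\{i/q<F(V)<(i+1)/q\}>0,$$
since each of these events contains a nonempty open set of pairs $(u,v)$ on which $g>0$. Let $t\le\tau$. If $\hat F(t)>F(t)+3/q$, the event $F(t)<F(V)<F(t)+2/q$ has probability at least $\kappa$. On it $t\le\mathring V\le V$, so $\Delta\ge\hat F(t)-F(V)>1/q$. If $\hat F(t)<F(t)-3/q$, the event $F(t)-2/q<F(V)<F(t)$ has probability at least $\kappa$. On it $\mathring V=V<t$, so $\Delta<-1/q$. Either case forces $\mb E\Delta^2\ge\kappa/q^2$, and the choice $\eta=\kappa/(13q^2)$ excludes both. Thus $\|Q-P_x\|\le\delta_x$ implies $|\hat F-F_x|\le3/q$ on $[0,\tau]$.

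\emph{Uniformity in $x$.} By \eqref{e:lip} and Assumption~\ref{a:lip}, each $x$ has a neighborhood whose points $y$ satisfy $\|P_y-P_x\|\le\delta_x/2$, and $|F_y-F_x|\le1/q$ on $[0,\tau]$. Cover $\mc X$ by finitely many of these, and let $\delta$ be the least of the corresponding numbers $\delta_x/2$.
\end{proof}

\subsection{Terminal node samples}

Fix an iteration, and let $\mb P_b$ be the empirical law of $(X,L,R)$ in subsample $b$, which consists of $s$ independent draws from $P$. We use the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl}: if a class $\mc C$ picks out at most $M$ subsets from any $s$ points, then for $u>0$
$$\Pr\Big\{\sup_{C\in\mc C}|\mb P_b(C)-P(C)|>u\Big\}\le8Me^{-su^2/32}.$$
For boxes in dimension $p+2$ we may take $M=(s+1)^{2p+4}$.

Put $\rho=1/\log n$, with $n$ large enough that $\rho\le1/2$. Let $\Omega_b$ be the event that $|\mb P_b(C)-P(C)|\le\rho n_{\min}/s$ for all boxes $C$. Its probability does not depend on $b$, and it tends to one because $\beta>1/2$. Every node $A$ of tree $b$ has at least $n_{\min}$ points, so on $\Omega_b$, for all boxes $J$,
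\begin{equation}\label{e:count}
|\mb P_b(A\times J)-P(A\times J)|\le\rho\,\mb P_b(A),\qquad
\tfrac12\mb P_b(A)\le P(A)\le\tfrac32\mb P_b(A).
\end{equation}
Here $A$ alone stands for $A\times[0,\infty]^2$.

For $x\in A$, averaging \eqref{e:lip} over $A$ gives $|P(A\times J)-P(A)P_x(J)|\le\Lambda P(A)\diam A$, with the diameter taken in the $\ell_1$ norm. Use \eqref{e:count} to replace $P$ by $\mb P_b$ in the two terms on the left, and divide by $\mb P_b(A)$. On $\Omega_b$, for every terminal node $A$ and every $x\in A$, we obtain
\begin{equation}\label{e:node}
\|Q_A-P_x\|\le2\rho+2\Lambda\diam A.
\end{equation}

\subsection{Average node diameter}

\begin{lemma}\label{l:diam}
Let $D(x)=B^{-1}\sum_b1(\Omega_b)\diam A_b(x)$. Then $\mb E\sup_xD(x)\to0$.
\end{lemma}

The first half of the proof is the shrinkage argument of \citet{meinshausen} and \citet{wa}. The second half makes it uniform in $x$.

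\begin{proof}
Condition on the data, the earlier iterations and the subsamples. The events $\Omega_b$ are then determined and the trees are independent. On $\Omega_b$, a child $A'$ of a node $A$ satisfies
$$\frac{\vol A'}{\vol A}\ge\frac{P(A')}{\zeta^2P(A)}\ge\frac{\alpha}{3\zeta^2}=:\gamma$$
by \eqref{e:count} and Assumptions~\ref{a:cov} and~\ref{a:split}. This holds for both children, so each cut multiplies the side being cut by a factor in $[\gamma,1-\gamma]$.

Fix $m$. For large $n$ we have $\alpha^ms\ge2n_{\min}$, so no node of depth at most $m$ is terminal. Let $d_b(x)\in[0,p]$ be $1(\Omega_b)$ times the diameter of the depth-$m$ node containing $x$, and let $\bar d=B^{-1}\sum_bd_b\ge D$. At each step on the path to $x$, each side is cut with conditional probability at least $\pi/p$. Hence
\begin{equation}\label{e:point}
\mb E\,\bar d(x)\le p(1-\gamma\pi/p)^m,\qquad\operatorname{var}\bar d(x)\le p^2/B.
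\end{equation}

Now divide $\mc X$ into equal closed cubes of side less than $\gamma^m$. Their set of vertices $\Gamma$ is finite and does not depend on $n$. Given $x$, choose a cube containing it. On $\Omega_b$, the depth-$m$ node containing $x$ has all sides at least $\gamma^m$, so it contains a vertex of that cube. Thus $d_b(x)$ is at most the sum of $d_b$ over these $2^p$ vertices, for every $b$. It follows that $\sup_x\bar d(x)\le2^p\max_{z\in\Gamma}\bar d(z)$, and \eqref{e:point} gives
$$\mb E\sup_xD(x)\le2^pp\big\{(1-\gamma\pi/p)^m+|\Gamma|/\sqrt B\big\}.$$
The bound is not random, so it also holds unconditionally. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:uc}}

Given $\varepsilon>0$, take $\delta$ from Lemma~\ref{l:stable}. Distribution functions differ by at most one, so $|\hat F_A-F_x|\le\varepsilon+\|Q_A-P_x\|/\delta$ on $[0,\tau]$, whatever the size of $\|Q_A-P_x\|$. Averaging over the trees and using \eqref{e:node}, we get for all $x$
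\begin{equation}\label{e:main}
\sup_{t\in[0,\tau]}|S^{(k)}(t|x)-S_0(t|x)|\le\varepsilon+\frac1B\sum_{b=1}^B1(\Omega_b^c)+\frac2\delta\{\rho+\Lambda D(x)\}.
\end{equation}
Take the supremum over $x$ and then the expectation. By Lemma~\ref{l:diam} the right side tends to $\varepsilon$, which was arbitrary. The error of $\hat S_n$ is at most the sum of the errors of $S^{(1)},\dots,S^{(K)}$, and the theorem follows. \qed

\subsection{Smoothed forests}
\label{s:smooth}

Consistency carries over to the smoothed forest for any bandwidth $h\to0$ in probability. The likelihood does not locate the mass beyond $\tau$. We take that mass to be left at $\infty$ or spread with a uniformly bounded density; an exponential tail $e^{-\lambda t}$ qualifies, since its density beyond $\tau$ is at most $1/\tau$.

Given the forest, let $Y$ have distribution $\hat F=1-\hat S_n(\cdot|x)$, and let $Z$ be an independent draw from the kernel. With or without reflection at zero, the smoothed value $\tilde F(t)$ lies between $\Pr(0<Y+hZ\le t)$ and $\Pr(Y+hZ\le t)$. So for $t\le\tau$ and $w>0$,
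$$\hat F(t-w)-\hat F(w)-\Pr(|hZ|\ge w)\le\tilde F(t)\le\hat F\big((t+w)\wedge\tau\big)+O(w)+\Pr(|hZ|\ge w).$$
By Theorem~\ref{t:uc}, we may replace $\hat F$ by $F_x$ at a cost that is uniformly $o_P(1)$. The functions $F_x$ are uniformly equicontinuous on $[0,\tau]$, by Assumptions~\ref{a:monitor} and~\ref{a:lip} and the compactness of $\mc X$. Letting $n\to\infty$ and then $w\to0$ proves the claim.

\section{Discussion}
\label{s:discuss}

The number of trees matters only in the last line of the proof of Lemma~\ref{l:diam}. Inequality \eqref{e:main} holds for every $B$. A fixed number of trees is therefore enough whenever the largest node diameter tends to zero in probability, as it does for $p=1$ or under the stratified splitting of \citet{dtr}. For arbitrary $B$, \eqref{e:point} and \eqref{e:main} still give $\sup_x\mb E\sup_{t\le\tau}|\hat S_n(t|x)-S_0(t|x)|\to0$. The infinite forest of \citet{wa} is a conditional expectation of finite forests, so Jensen's inequality extends Theorem~\ref{t:uc} to it.

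The proof gives no rate of convergence, since Assumption~\ref{a:monitor} puts no quantitative lower bound on $\kappa$. Like the original theorem, it does not cover the exploitative prediction rule of \citet{icrf}, whose node estimates need not satisfy \eqref{e:first}.

\section*{Supplementary Materials}

\subsection*{Proof of Theorem~\ref{t:counter}}

Throughout, $X$ is uniform and $K=1$. The \emph{exponential schedule} is the ordered pair of two independent unit exponential variables, independent of $(X,T)$. Its density is positive on $\{0<u<v\}$. A \emph{median tree} cuts every node that has at least $2n_{\min}$ points at the sample median of an independent, uniformly chosen coordinate. It satisfies Assumption~\ref{a:split} with $\alpha=1/3$ and $\pi=1$. We write $C_{ij}=(i,i+1)\times(j,j+1)$.

\medskip\noindent\textbf{A. A fixed number of trees.}
Take $p=3$, the exponential schedule, median trees and $F_x=(1-x_1)H_0+x_1H_1$, where $H_0\ne H_1$ are exponential distributions. We use the branching phenomenon noted by \citet{bl}. Assign the random coordinates in advance to the nodes of an infinite binary tree, and let $w_m$ be the probability that some path of $m$ cuts from the root avoids coordinate~1. Then $w_0=1$ and $w_{m+1}=\frac23\{1-(1-w_m)^2\}$, so $w_m\ge1/2$ for all $m$. With probability at least $1/2$, the first tree therefore has a terminal node whose first side is $[0,1]$. Choose $x$ in that node with $x_1=0$, so that $F_x=H_0$.

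Since $P_y$ is affine in $y$, a box $A$ with center $z$ has $P(A\times J)=P(A)P_z(J)$. Hence \eqref{e:count} gives $\|Q_A-P_z\|\le2\rho$. By Lemma~\ref{l:stable}, on $\bigcap_b\Omega_b$ every node estimate is uniformly within $o(1)$ of $H_0+z_1(H_1-H_0)$ on $[0,\tau]$. The $B$ nodes containing $x$ all have $z_1\ge0$, and the first has $z_1=1/2$. With probability at least $1/2-o(1)$, the error at $x$ is thus at least $\sup_{t\le\tau}|H_1(t)-H_0(t)|/(2B)-o(1)$.

\medskip\noindent\textbf{B. Visits after the end of the study.}
Take $p=1$ and $\tau=2$. Given $X=x$, let $T$ and $(U,V)$ be independent and uniform on the following sets:
$$\begin{array}{c|cc}
 &T&(U,V)\\\hline
x\le1/2&(0,1)\cup(2,3)&C_{16}\cup C_{36}\\
x>1/2&(0,1)\cup(5,6)&C_{14}\cup C_{67}
\end{array}$$
With probability $1/200$, use the exponential schedule instead. Then Assumption~\ref{a:monitor} holds, Assumption~\ref{a:lip} holds with $L_S=L_G=0$, and $F_x(2)=1/2$.

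Divide each ordered subsample into consecutive blocks of between $n_{\min}$ and $2n_{\min}-1$ points, one block having $\lceil n_{\min}/2\rceil$ points on each side of $1/2$. This is possible with probability tending to one; otherwise use a median tree. Cut each node so as to halve its number of blocks as nearly as possible. These trees satisfy Assumption~\ref{a:split} with $\alpha=1/6$, and they depend only on the covariates.

Consider the node containing $1/2$. Under the tabulated schedules, the intervals $(0,R]$ with $R$ in $(1,2)$, in $(3,4)$ and in $(6,7)$ each have expected frequency $1/4$. The intervals $(L,\infty]$ with $L\in(4,5)$ have expected frequency $1/8$. With probability tending to one, the actual frequencies are at least $0.99$ times these. Applying \eqref{e:first} with $F$ a point mass at $5$ and then at $1$ gives
$$\frac{0.99}{8\{1-\hat F(4)\}}\le1,\qquad\frac{0.99}4\Big\{\frac1{\hat F(2)}+\frac1{\hat F(4)}+1\Big\}\le1.$$
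The first inequality yields $\hat F(4)<0.88$, and the second then yields $\hat F(2)>0.52$. For any number of trees, the expected forest estimate of $F_{1/2}(2)=0.5$ therefore has lower limit at least $0.52$. Being bounded, the estimate is inconsistent.

\medskip\noindent\textbf{C. Non-informative censoring alone.}
The example exploits a gap in the support of $T$; see \citet{jaeger} for the related distinction between weak and strong coarsening at random. Take $\tau=5$, median trees, and $(T,U,V)$ independent of $X$, with $T$ uniform on $(0,1)\cup(4,5)$. Let $(U,V)$ be uniform on $C_{34}$ if $T<1$ and on $C_{01}$ if $T>4$. With probability $1/100$, use the exponential schedule instead. Assumptions~\ref{a:monitor}--\ref{a:cov} hold. Under either mechanism, and hence under their mixture, the law of $T$ given the observed interval is its marginal law conditioned on that interval.

In the node containing a fixed $x$, the intervals $(0,R]$ with $R\in(3,4)$ and the intervals $(L,\infty]$ with $L\in(1,2)$ each have frequency at least $0.49$, with probability tending to one. Then \eqref{e:first}, with $F$ a point mass at $3$, gives
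$$1\ge\frac{0.49}{\hat F(4)}+\frac{0.49}{1-\hat F(1)}\ge\frac{1.96}{1+\hat F(4)-\hat F(1)}.$$
The expected mass that the forest gives to $(1,4]$ thus has lower limit at least $0.96$, whereas the true mass is zero. \qed

\end{document}
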